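\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\plim}{\overset{p}{\longrightarrow}}
\newcommand{\dlim}{\overset{d}{\longrightarrow}}
\newcommand{\Lam}{\Lambda}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{An Omnibus Test of Volatility--Brownian Independence with Optimal Bahadur Exponent against Ergodic Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

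\begin{document}
\maketitle

\begin{abstract}
We construct a test of the hypothesis that volatility is independent of the Brownian motion driving a continuous price, from $n$ returns in each of $K$ windows. The drift is either zero or an unknown constant in each window. The test holds its level for all $K$ and $n$, without a model or bounds for volatility. With zero drift, it is consistent against every stationary ergodic alternative as $K,n\to\infty$ at any relative speed. With unknown drift, this remains true for dependence inside a window, provided integrated variance has all moments. The $p$-value decays with the largest exponent that any valid test can achieve, even from a continuous price record; with unknown drift the comparison is with drift-invariant tests. With zero drift this exponent is the mutual information rate between volatility and the Brownian motion. If the alternative has volatility bounded above and away from zero, the test is also optimal at each fixed $n$. These results strengthen the theory of Jiang, Okhrin and Rockinger (2026), who obtain asymptotic size for fixed $K$ and consistency against directional alternatives.
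\end{abstract}

\section{Introduction}

Dependence between returns and volatility is usually measured through the \emph{leverage effect}. \citet{WM14}, \citet{AFLWY17} and \citet{KX17} estimate it from the quadratic covariation of price and volatility, and \citet{CCWX26} treat a rescaled covariation for rough volatility. Such quantities describe an instantaneous, signed response. They can vanish when volatility reacts with a delay, or reacts to the size of a price trend regardless of its direction.

\citet{JOR26}, henceforth JOR, study the full hypothesis $H_0$ that the volatility path $\sigma$ is independent of the Brownian motion $W$ driving returns. They studentize the realized covariation $\widehat{QC}$ of the cumulative return and its square, computed from $n$ returns in one window. Their main theorem states that under $H_0$
\begin{equation}\label{eq:jor}
t_n=\widehat{QC}\big/\sqrt{\widehat V_n}\;\dlim\;\mathcal N(0,1),\qquad n\to\infty,
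\end{equation}
if volatility is bounded above and away from zero and the drift vanishes. A demeaned version allows a window-constant drift. Averaging over $K$ windows gives a test with correct asymptotic size for each fixed $K$. It is consistent, as first $n\to\infty$ and then $K\to\infty$, against ergodic alternatives that shift the mean of the limiting statistic. JOR stress that other violations of $H_0$ can escape it, and they leave tests for those to future work.

We ask \emph{whether one test can detect all ergodic violations of $H_0$, and how fast evidence against $H_0$ can accumulate.} For continuous prices with zero or window-constant drift we obtain three results.

First, a version of the JOR statistic with the same infill limit has an exact randomization distribution under $H_0$. Its aggregate is asymptotically standard normal as soon as \emph{either} $K$ or $n$ is large, and no bounds on volatility are needed (Theorem~\ref{thm:clt}).

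Second, we extend it to a $p$-value $p_{K,n}$ that is valid for all $K$ and $n$. In every stationary ergodic model,
\begin{equation}\label{eq:main}
-\frac1K\log p_{K,n}\;\plim\;I\qquad\text{as }\min(K,n)\to\infty ,
\end{equation}
where $I$ is the best exponent available to any valid test, even one that knows the alternative and observes prices continuously (Theorem~\ref{thm:main}). Under unknown drift, the competing tests are the drift-invariant ones. With zero drift, $I$ is the mutual information rate between $\sigma$ and $W$, so $I>0$ exactly when $H_0$ fails. With unknown drift, $I>0$ whenever independence fails inside a window and integrated variance has all moments (Proposition~\ref{prop:bridge}).

Third, if the ergodic alternative obeys the volatility bounds of JOR, the same $p$-value has the best possible exponent at each fixed $n$ as well (Theorem~\ref{thm:fixed}).

The gain is already present under leverage. With bounded semimartingale volatility and nonzero leverage, $I=\infty$, whereas the JOR test has a finite exponent. We also give a model with $I=\log2$ in which the limiting JOR statistics have exactly their null law and the leverage covariation is zero.

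Several ingredients come from earlier work. The link between independent volatility and sign symmetry is due to \citet{Oc93}. \citet{Lu03} obtains exact sign tests under unknown drift by differencing distant observations. Our way of removing the drift extends that device from pairs to interleaved subgrids, as used for another purpose by \citet{ZMA05}. Dividing a statistic by its randomization average is a standard construction of an e-value \citep{Ko23,GHL24}. For independent observations with a known conditional law, \citet{GHL24} identify the optimal growth rate as a conditional mutual information. Universal tests against ergodic alternatives appear in \citet{RA06}, and with optimal exponent for fair coin tossing in \citet{Ry22}. Upper bounds on $p$-value exponents go back to Bahadur and to \citet{Ra70}; for recent results on composite nulls with i.i.d.\ data see \citet{RR26a,RR26b} and \citet{DS26}. In our problem the observations are dependent, and neither of the two processes whose independence is tested is observed. To our knowledge, no test of $H_0$ was previously known to be omnibus or optimal in the above sense. The main new point is that a finite symmetry of the sampled returns, exact under unknown drift, recovers all the information in the drift-free continuous record.

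Section~\ref{sec:model} gives the model and recalls the JOR theory. Section~\ref{sec:contribution} constructs the test and states the three theorems. Section~\ref{sec:drift} examines what is lost by removing the drift, Section~\ref{sec:bench} compares the tests in two benchmarks, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model and Background}\label{sec:model}

\subsection{Setup: process, windows, and sampling}

On a filtered space $(\Omega,\F,(\F_t),\Prob)$ satisfying the usual conditions, let
\[
X_t=\int_0^t\mu_u\,du+M_t,\qquad M_t=\int_0^t\sigma_u\,dW_u,\qquad \Lam_t=\int_0^t\sigma_u^2\,du ,
\]
where $W$ is an $(\F_t)$-Brownian motion. We take the window length as the unit of time, so window $k$ is $(k-1,k]$. An index $\iota\in\{0,1\}$, chosen by the user, records the treatment of the drift.

\begin{assumption}[Volatility and drift]\label{ass:model}
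The process $\sigma$ is adapted and c\`adl\`ag, with $\inf_{u\le t}\sigma_u>0$ a.s.\ for each $t$. If $\iota=0$, then $\mu\equiv0$. If $\iota=1$, then $\mu$ is constant on each window, with unknown and possibly random values.
\end{assumption}

For $u\in[0,1]$ put $R^{(k)}_u=X_{k-1+u}-X_{k-1}$, and define $M^{(k)}$ and $\Lam^{(k)}$ in the same way. The path
\[
Y^{(k)}_u=R^{(k)}_u-\iota uR^{(k)}_1=M^{(k)}_u-\iota uM^{(k)}_1
\]
does not involve the drift. Its quadratic variation is $\Lam^{(k)}$. We call $\xi_k=(\Lam^{(k)},Y^{(k)})\in C[0,1]^2$ the \emph{continuous record} of window $k$. For $\iota=0$ these records determine the whole price path. For $\iota=1$ they determine every statistic of that path which is invariant under adding a window-constant drift.

The data are the $n\ge2$ returns $r^{(k)}_j=R^{(k)}_{j/n}-R^{(k)}_{(j-1)/n}$ in each window $k\le K$. Their drift-free part is the vector $x_k\in\RR^{n-\iota}$ given by
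\[
x_k=\bigl(r^{(k)}_j\bigr)_{j\le n}\quad(\iota=0),\qquad
x_k=\bigl(r^{(k)}_j-r^{(k)}_n\bigr)_{j<n}\quad(\iota=1).
\]
It is a function of $Y^{(k)}$, and for $\iota=1$ it is equivalent to the vector of demeaned returns. We drop the superscript $(k)$ when only one window is involved.

The next two assumptions are used only for power.

\begin{assumption}[Ergodic windows]\label{ass:erg}
The sequence $(\xi_k)_{k\ge1}$ is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}[Volatility bounds]\label{ass:bdd}
There are constants $0<\underline\sigma\le\overline\sigma<\infty$ with $\underline\sigma\le\sigma_u\le\overline\sigma$ for all $u$.
\end{assumption}

Assumption~\ref{ass:erg} follows from Assumption~3 of JOR. Assumption~\ref{ass:bdd} is part of their standing Assumption~1; among our theorems only Theorem~\ref{thm:fixed} needs it.

\subsection{The null hypothesis}

Let $\G_t$ be the $\sigma$-field generated by $(\sigma_u)_{u<t}$. Since $\sigma^2$ is the right derivative of $\Lam$, it is also generated by $(\Lam_u)_{u\le t}$.

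\setcounter{hypothesis}{-1}
\begin{hypothesis}[Volatility--Brownian independence]
We write $H_0(t)$ for the statement that $\G_t$ and $(W_u)_{u\le t}$ are independent, and $H_0$ for the statement that $H_0(t)$ holds for all $t$.
\end{hypothesis}

\begin{lemma}[Conditional Gaussian form of the null]\label{lem:null}
Under Assumption~\ref{ass:model}, $H_0(t)$ holds if and only if, given $\G_t$, the process $(M_u)_{u\le t}$ is centered Gaussian with covariance $\Lam_{u\wedge u'}$.
\end{lemma}

\begin{proof}
This is standard. The processes $M$ and $W$ are limits in probability of the Riemann sums $\sum\sigma_{t_{j-1}}(W_{t_j}-W_{t_{j-1}})$ and $\sum\sigma^{-1}_{t_{j-1}}(M_{t_j}-M_{t_{j-1}})$. The coefficients are $\G_t$-measurable. Either property therefore makes the corresponding sums conditionally centered Gaussian, and their conditional covariances converge to those required by the other property.
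\end{proof}

For a continuous nondecreasing $\lambda$ with $\lambda(0)=0$, let $\gamma_\lambda$ be the law of $(B_{\lambda(u)}-\iota uB_{\lambda(1)})_{u\le1}$, where $B$ is a Brownian motion. Under $H_0(K)$ and given $\G_K$, the paths $Y^{(1)},\dots,Y^{(K)}$ are independent with laws $\gamma_{\Lam^{(k)}}$. A $p$-value $p$ is \emph{valid} under a law if that law gives $\{p\le\alpha\}$ probability at most $\alpha$, for all $\alpha\in(0,1)$.

\subsection{Background: the Jiang--Okhrin--Rockinger limit theory}

For one window define
\begin{equation}\label{eq:LV}
L=2\int_0^1Y_u\,d\Lam_u,\qquad c=\int_0^1u\,d\Lam_u,\qquad
V=4\int_0^1(\Lam_1-\Lam_u-\iota c)^2\,d\Lam_u ,
\end{equation}
and $\tau=L/\sqrt V$. Here $V>0$ because $\Lam$ is strictly increasing. Under the volatility bounds, the JOR statistic converges in probability to $\tau$ (their Lemma~6), and it is asymptotically standard normal under $H_0$ (their Theorems~1 and~3). Their Corollaries~2 and~3 give asymptotic size for fixed $K$, and consistency in the iterated limit when the windows are ergodic and $\delta=\E[\tau]$, which is finite, is nonzero. Writing $\bar\tau_K$ for the average of $\tau^{(1)},\dots,\tau^{(K)}$, the ergodic theorem shows that their limiting $p$-value satisfies
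\begin{equation}\label{eq:jorslope}
-\frac1K\log\bigl\{2\Phi(-\sqrt K\,|\bar\tau_K|)\bigr\}\longrightarrow\frac{\delta^2}{2}\qquad\text{a.s.}
\end{equation}
We call such a limit a \emph{Bahadur exponent}. It is half of the usual Bahadur slope.

\section{Contribution}\label{sec:contribution}

\subsection{An exact symmetry of the sampled returns}

Under $H_0$ and zero drift, the sign of each return can be changed without changing the law of the sample. Subtracting the window mean destroys this property. We keep enough of it by demeaning separately on interleaved subgrids.

Fix integers $b=b_n$ with $1\le b\le n/2$, $b\to\infty$ and $b/n\to0$, for example $b=\lfloor\sqrt n\rfloor$. The \emph{combs} are
\[
C_l=\{1\le j\le n:\ j\equiv l \ (\mathrm{mod}\ b)\},\qquad l=1,\dots,b .
\]
In each window set
\begin{equation}\label{eq:y}
y_j=r_j-\frac{\iota}{|C_l|}\sum_{i\in C_l}r_i\quad(j\in C_l),\qquad
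\widehat Y_u=\sum_{j\le nu}y_j,\qquad \widehat\Lam_u=\sum_{j\le nu}y_j^2 .
\end{equation}
These are functions of $x_k$. Given signs $\epsilon_{kl}\in\{-1,1\}$, let $y^*$ be the array obtained by multiplying comb $l$ of window $k$ by $\epsilon_{kl}$. A star marks a statistic computed from $y^*$. The symbols $\E^*$ and $\Prob^*$ refer to independent fair signs, with the data held fixed.

\begin{lemma}[Exact comb symmetry]\label{lem:sym}
Under Assumption~\ref{ass:model} and $H_0(K)$, the arrays $y^*$ and $y=(y^{(k)}_j)_{j\le n,k\le K}$ have the same law for every choice of signs.
\end{lemma}

\begin{proof}
The drift cancels in \eqref{eq:y}, so the entries of $y$ on a comb are linear functions of the increments of $M$ on that comb. Given $\G_K$, all these increments are independent and symmetric by Lemma~\ref{lem:null}.
\end{proof}

To study power we need the behavior of the combs without $H_0$. By a \emph{step function} we mean a finite sum $f=\sum_s\theta_s\one_{(0,u_s]}$ with $u_s\in[0,1]$. Put
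\[
Y(f)=\sum_s\theta_sY_{u_s},\qquad f^\circ=f-\iota\int_0^1f(u)\,du,\qquad a_l(f)=\sum_{j\in C_l}f(j/n)\,y_j .
\]
Then $Y(f)=\int_0^1f^\circ\,dM$, and under $\gamma_\lambda$ the variable $Y(f)$ is $\mathcal N(0,\int(f^\circ)^2d\lambda)$. We write $a(f)=(a_l(f))_{l\le b}$ and use $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}[Infill limits of comb sums]\label{lem:infill}
Under Assumption~\ref{ass:model}, for each step function $f$ and each $u\in[0,1]$, as $n\to\infty$,
\[
\sum_la_l(f)\plim Y(f),\qquad \|a(f)\|^2\plim\int_0^1(f^\circ)^2d\Lam,\qquad
\max_l|a_l(f)|\plim0,\qquad \widehat\Lam_u\plim\Lam_u .
\]
\end{lemma}

\subsection{Inference for the quadratic covariation}

The realized covariation of $\widehat Y$ and $\widehat Y^2$ splits over the combs:
\[
\sum_{j=1}^ny_j\bigl(\widehat Y^2_{j/n}-\widehat Y^2_{(j-1)/n}\bigr)=\sum_{l=1}^bA_l,\qquad
A_l=\sum_{j\in C_l}y_j\Bigl(y_j^2+2\sum_{i>j}y_i^2\Bigr).
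\]
For $\iota=0$ this is the numerator in \eqref{eq:jor}. The weights in parentheses involve only squares, so a sign change sends $A^{(k)}_l$ to $\epsilon_{kl}A^{(k)}_l$. With $A=(A_l)_{l\le b}$ and $0/0=0$, define
\[
\check t^{(k)}_n=\frac{\sum_lA^{(k)}_l}{\|A^{(k)}\|},\qquad
Z_{K,n}=\frac1{\sqrt K}\sum_{k=1}^K\check t^{(k)}_n,\qquad
p^Z_{K,n}=\Prob^*\bigl(|Z^*_{K,n}|\ge|Z_{K,n}|\bigr).
\]
Let also $\kappa^{(k)}_n=\max_l|A^{(k)}_l|/\|A^{(k)}\|\in[0,1]$.

\begin{theorem}[Limit theory for all sample shapes]\label{thm:clt}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(i)] With or without $H_0$, $\check t^{(k)}_n\plim\tau^{(k)}$ and $\E[\kappa^{(k)}_n]\to0$ as $n\to\infty$, for each $k$.
\item[(ii)] Under $H_0(K)$, for every $n\ge2$, the $p$-value $p^Z_{K,n}$ is valid, $Z_{K,n}$ has mean zero and variance one, and
\[
\sup_z\bigl|\Prob(Z_{K,n}\le z)-\Phi(z)\bigr|\le K^{-3/2}\sum_{k=1}^K\E[\kappa^{(k)}_n]\le K^{-1/2}.
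\]
\item[(iii)] Under $H_0$, $Z_{K,n}\dlim\mathcal N(0,1)$ as $\max(K,n)\to\infty$.
\end{enumerate}
\end{theorem}

Under the conditions of JOR, part (i) shows that $\check t_n$ differs from their statistic by $o_p(1)$. The case of fixed $K$ in part (iii) thus contains their null limit theorems.

\subsection{The omnibus test}

The covariation is one functional of $(\Lam,Y)$. We now add a countable family that approximates all bounded functionals. A \emph{probe} on $\RR^D$ is a function
\[
g=g_0+\psi^2,\qquad \psi(z)=\sum_s\bigl\{\beta_s\cos\langle\theta_s,z\rangle+\beta'_s\sin\langle\theta_s,z\rangle\bigr\},
\]
where the sum is finite, $g_0>0$, and $g_0$, $\beta_s$, $\beta_s'$ and the entries of $\theta_s$ are rational. A probe is bounded above and away from zero, and it is a finite linear combination of the functions $e^{\mathrm i\langle\theta,z\rangle}$. We apply probes to blocks of $m$ consecutive windows and normalize them in two ways.

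\paragraph{Sign factors.} For $q\ge1$ let $\widehat z_k=(\widehat\Lam^{(k)}_{s/q},\widehat Y^{(k)}_{s/q})_{s=1,\dots,q}$. A triple $(m,q,g)$, with $g$ a probe on $\RR^{2mq}$, defines
\begin{equation}\label{eq:eS}
e_k=\frac{g(\widehat z_{k+1},\dots,\widehat z_{k+m})}{\E^*g(\widehat z^{\,*}_{k+1},\dots,\widehat z^{\,*}_{k+m})},\qquad k\ge0 .
\end{equation}
The denominator has a closed form, given in \eqref{eq:cos}.

\paragraph{Gaussian factors.} For $v\in(0,\infty)^{mn}$, let $w_v$ be the density that $(x_1,\dots,x_m)$ has when the $mn$ returns are independent centered normals with variances $v$. A pair $(m,g)$, with $g$ a probe on $\RR^{m(n-\iota)}$, defines
\begin{equation}\label{eq:eG}
e_k=\frac{g(x_{k+1},\dots,x_{k+m})}{\sup_v\int g\,w_v},\qquad k\ge0 .
\end{equation}

In either case form $E=\prod_{k=0}^{K-m}e_k^{1/m}$, an empty product being $1$. Fix an enumeration of the triples that depends on neither $K$ nor $n$. For each $n$, fix an enumeration of the pairs that does not depend on $K$. Denote the resulting products by $E^{\rm S}_i$ and $E^{\rm G}_i$, $i\ge1$. With a constant $\eta\in(0,1)$, the proposed $p$-value is
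\begin{equation}\label{eq:p}
p_{K,n}=\min\Bigl\{1,\ \frac{p^Z_{K,n}}{1-\eta/K},\ \frac{K}{\eta\,\mathcal E_{K,n}}\Bigr\},\qquad
\mathcal E_{K,n}=\sum_{i=1}^K\frac{E^{\rm S}_i+E^{\rm G}_i}{2i(i+1)} .
\end{equation}
Only the fraction $\eta/K$ of the level is spent on the probes, in the spirit of the power enhancement of \citet{FLY15}. In particular, the test rejects at level $\alpha$ whenever the covariation test based on $p^Z_{K,n}$ rejects at level $(1-\eta/K)\alpha$.

Let $z_k=(\Lam^{(k)}_{s/q},Y^{(k)}_{s/q})_{s=1,\dots,q}$. Let $\bar g$ denote the integral of $g(z_1,\dots,z_m)$ over the paths $Y^{(1)},\dots,Y^{(m)}$ with respect to $\bigotimes_{k\le m}\gamma_{\Lam^{(k)}}$. This is the null expectation that an observer of the volatility would compute. The sign average recovers it even when the null is false.

\begin{lemma}[Recovery of the conditional null law]\label{lem:oracle}
Under Assumption~\ref{ass:model}, for each triple $(m,q,g)$, as $n\to\infty$,
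\[
g(\widehat z_1,\dots,\widehat z_m)\plim g(z_1,\dots,z_m),\qquad
\E^*g(\widehat z^{\,*}_1,\dots,\widehat z^{\,*}_m)\plim\bar g .
\]
\end{lemma}

\subsection{Power across windows: the information rate}

Let $Q_m$ be the law of $(\xi_1,\dots,\xi_m)$. Let $P_m$ be the law obtained by keeping $\sigma$ and replacing $W$ with an independent Brownian motion. Thus $P_m$ comes from a model satisfying Assumption~\ref{ass:model} and $H_0$. It has the same volatility marginal as $Q_m$, and its conditional law of the paths is $\bigotimes_k\gamma_{\Lam^{(k)}}$. With $D(\cdot\|\cdot)$ denoting relative entropy, put
\begin{equation}\label{eq:I}
I_m=D(Q_m\|P_m),\qquad I=\sup_{m\ge1}\frac{I_m}{m}\in[0,\infty].
\end{equation}

\begin{theorem}[Level and optimal exponent]\label{thm:main}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(i)] \textup{(Level.)} For all $K\ge1$ and $n\ge2$, $p_{K,n}$ is valid under $H_0(K)$.
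\item[(ii)] \textup{(Upper bound.)} Under Assumption~\ref{ass:erg}, $I=\lim_mI_m/m$. Let $p_K$ be any $p$-values that depend on $(\xi_1,\dots,\xi_K)$ and on independent randomization, and that are valid under $P_K$. Then
\[
\limsup_{K\to\infty}\,-\frac1K\log p_K\le I\qquad\text{a.s.}
\]
\item[(iii)] \textup{(Attainment.)} Under Assumption~\ref{ass:erg}, the convergence \eqref{eq:main} holds in $[0,\infty]$. If $I>0$, then also $p_{K,n}\to0$ a.s.\ as $K\to\infty$, for each sufficiently large fixed $n$.
\end{enumerate}
\end{theorem}

The competitors in (ii) may use the continuous record, may be designed for the true alternative, and need be valid only for the true law of the volatility. The $p$-value \eqref{eq:p} has none of these advantages and reaches the same exponent, however slowly $n$ grows.

\begin{corollary}[Omnibus consistency, martingale case]\label{cor:mart}
Let Assumptions~\ref{ass:model} and~\ref{ass:erg} hold with $\iota=0$. Then $I_m$ is the mutual information between $(\sigma_u)_{u<m}$ and $(W_u)_{u\le m}$. If $H_0$ fails, then $I>0$ and $\Prob(p_{K,n}\le\alpha)\to1$ as $\min(K,n)\to\infty$, for every $\alpha\in(0,1)$.
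\end{corollary}

\begin{proof}
The Riemann sums in the proof of Lemma~\ref{lem:null} converge in probability both in the true model and in the model with $W$ replaced. Along a common subsequence they converge a.s.\ in both. Hence the same measurable maps take $(\sigma,W)$ to $(\Lam,M)$ and back in the two models, and relative entropy is preserved. If $H_0$ fails, some $I_m$ is therefore positive, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\subsection{Optimality at a fixed sampling frequency}

When $I=\infty$, the limit \eqref{eq:main} does not rank tests at a given $n$. The Gaussian factors settle this question. Let $\mathcal W_m$ be the set of all probability mixtures of the densities $w_v$, $v\in(0,\infty)^{mn}$. These are exactly the null laws of $(x_1,\dots,x_m)$: by Lemma~\ref{lem:null} every null law is such a mixture, and every mixture arises from a volatility that is constant on sampling intervals. Define
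\[
D_{m,n}=\inf_{w\in\mathcal W_m}D\bigl(\mathrm{Law}(x_1,\dots,x_m)\,\|\,w\bigr),\qquad I(n)=\sup_{m\ge1}\frac{D_{m,n}}m .
\]

\begin{theorem}[Optimal exponent for each $n$]\label{thm:fixed}
Let Assumptions~\ref{ass:model}--\ref{ass:bdd} hold and fix $n\ge2$. Then
\[
\lim_{K\to\infty}-\frac1K\log p_{K,n}=I(n)\qquad\text{a.s.}
\]
Any $p$-values $p_K$ that depend on $(x_1,\dots,x_K)$ and on independent randomization, and that are valid under every $w_v$, satisfy $\limsup_K-K^{-1}\log p_K\le I(n)$ a.s. Moreover, $I(n)\to I$ as $n\to\infty$.
\end{theorem}

The test does not use the values of $\underline\sigma$ and $\overline\sigma$. Theorem~\ref{thm:main} remains true, with the same proof, if the Gaussian factors are left out of \eqref{eq:p}.

\begin{remark}[Many assets]
For $N$ assets, rejecting when $Np_{K,n}\le\alpha$ controls the familywise error rate in finite samples under any dependence across assets, by Theorem~\ref{thm:main}(i). The exponent of each given asset is unchanged if $\log N=o(K)$.
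\end{remark}

\begin{remark}[Scope of the power results]
The exponents are asymptotic in $K$ and hold for each fixed alternative. The number of windows needed depends on how early a useful probe appears in the enumeration, and we make no claim about power at empirical sample sizes. Nor do we claim consistency for fixed $K$, which the leverage estimators cited in the Introduction provide against their own alternatives. Price jumps and microstructure noise are outside the model.
\end{remark}

\section{Window-Constant Drift: What the Bridge Retains}\label{sec:drift}

For $\iota=1$ the path $Y$ is a bridge, and the terminal value $M_1$ has been discarded. One might expect that dependence could hide in that value. The martingale property rules this out within a window.

\begin{proposition}[The bridge identifies the null]\label{prop:bridge}
Let Assumption~\ref{ass:model} hold with $\iota=1$, and suppose that $\Lam_1$ has finite moments of all orders. Then $I_1=0$ if and only if $H_0(1)$ holds.
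\end{proposition}

The moment condition follows from Assumption~\ref{ass:bdd}. Apart from the value of $\sigma$ at the right endpoint, $H_0(1)$ is the single-window hypothesis of JOR. Since $I\ge I_1$, Theorem~\ref{thm:main}(iii) gives the following.

\begin{corollary}[Omnibus consistency, unknown drift]\label{cor:drift}
Let Assumption~\ref{ass:erg} and the conditions of Proposition~\ref{prop:bridge} hold. If $H_0(1)$ fails, then $\Prob(p_{K,n}\le\alpha)\to1$ as $\min(K,n)\to\infty$, for every $\alpha\in(0,1)$.
\end{corollary}

\begin{remark}[Dependence across windows]
Some restriction on the alternatives is unavoidable for drift-invariant tests. Let $\sigma$ equal $1$ or $2$ on $[k,k+1)$ according to the sign of $W_k-W_{k-1}$, with an independent fair choice on $[0,1)$. Then $H_0(2)$ fails. But the Brownian bridges of the windows are independent of the window increments, so $Q_m=P_m$ for all $m$. In general, Assumptions~\ref{ass:model} and~\ref{ass:erg} leave two cases. Either $I>0$ and our test is consistent, or $Q_m=P_m$ for all $m$ and no valid drift-invariant test has power above its level.
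\end{remark}

\section{Benchmark Models}\label{sec:bench}

Both results in this section hold for $\iota=0$ and for $\iota=1$.

\subsection{Semimartingale leverage}

\begin{proposition}[Leverage carries infinite information]\label{prop:lev}
Let Assumption~\ref{ass:model} hold. Suppose that, for some $t<1$, $\sigma^2$ is a semimartingale on $[0,t]$ and $\Prob([\sigma^2,M]_t\ne0)>0$. Then $I_1=I=\infty$.
\end{proposition}

This covers the Heston model with nonzero correlation under the Feller condition. For an ergodic alternative of this kind, $p_{K,n}$ decays faster than any exponential in $K$ as $\min(K,n)\to\infty$. If volatility is also bounded as in Assumption~\ref{ass:bdd}, the exponent \eqref{eq:jorslope} is finite. The limiting JOR test then has Bahadur efficiency zero relative to \eqref{eq:p}.

\subsection{Delayed feedback}

In window $k$ let
\[
s_k=\tfrac14\operatorname{sign}\bigl(2W_{k-7/8}-W_{k-3/4}-W_{k-1}\bigr).
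\]
Let $\sigma^2$ take the values
\begin{equation}\label{eq:example}
1,\qquad 1+s_k,\qquad 1-2s_k,\qquad 1+s_k
\end{equation}
on the four successive quarters of $[k-1,k)$. This volatility is adapted and the windows are i.i.d., so Assumptions~\ref{ass:model}--\ref{ass:bdd} hold.

\begin{proposition}[Dependence invisible to covariations]\label{prop:blind}
In the model \eqref{eq:example}, the sequence $(L^{(k)},V^{(k)})_{k\ge1}$ has the same law as under $\sigma\equiv1$, and $[F(\sigma),X]\equiv0$ for every function $F$. Nevertheless $I=\log2$.
\end{proposition}

Thus no test based on the limits $\tau^{(k)}$ can be omnibus. This includes the smooth tests with higher Hermite coordinates that JOR suggest as an extension.

\section{Conclusion}\label{sec:conclusion}

Changing the signs of separately demeaned combs is an exact symmetry of the sampled returns under volatility--Brownian independence. It yields a version of the JOR limit theorem that holds when either the sampling frequency or the number of windows grows. As sampling becomes finer, it also reproduces the conditional null law of the drift-free path, whether or not the null is true. This leads to a test that is valid in finite samples and consistent against every ergodic alternative that any valid test can detect, with the comparison restricted to drift-invariant tests when the drift is unknown. Its Bahadur exponent is the largest possible in the same class. Choosing and ordering probes for good power in samples of realistic length remains open, as does an extension to jumps and noisy prices.

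{\small
\begin{thebibliography}{99}
\bibitem[A\"it-Sahalia et~al.(2017)]{AFLWY17} A\"it-Sahalia, Y., Fan, J., Laeven, R.J.A., Wang, C.D., Yang, X., 2017. Estimation of the continuous and discontinuous leverage effects. J. Amer. Statist. Assoc. 112, 1744--1758.
\bibitem[Algoet and Cover(1988)]{AC88} Algoet, P.H., Cover, T.M., 1988. A sandwich proof of the Shannon--McMillan--Breiman theorem. Ann. Probab. 16, 899--909.
\bibitem[Barron(1985)]{Ba85} Barron, A.R., 1985. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. Ann. Probab. 13, 1292--1303.
\bibitem[Chen et~al.(2026)]{CCWX26} Chen, Z., Cheng, M., Wang, C.D., Xiong, Z., 2026. High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.
\bibitem[Degenne and Serr\'e(2026)]{DS26} Degenne, R., Serr\'e, G., 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
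\bibitem[Fan et~al.(2015)]{FLY15} Fan, J., Liao, Y., Yao, J., 2015. Power enhancement in high-dimensional cross-sectional tests. Econometrica 83, 1497--1541.
\bibitem[Gray(2011)]{Gr11} Gray, R.M., 2011. Entropy and Information Theory, 2nd ed. Springer.
\bibitem[Gr\"unwald et~al.(2024a)]{GHK24} Gr\"unwald, P., de Heide, R., Koolen, W., 2024a. Safe testing. J. R. Stat. Soc. Ser. B 86, 1091--1128.
\bibitem[Gr\"unwald et~al.(2024b)]{GHL24} Gr\"unwald, P., Henzi, A., Lardy, T., 2024b. Anytime-valid tests of conditional independence under model-X. J. Amer. Statist. Assoc. 119, 1554--1565.
\bibitem[Jiang et~al.(2026)]{JOR26} Jiang, H., Okhrin, O., Rockinger, M., 2026. Inference for realized quadratic covariation of $R$ and $R^2$ as a measure of return asymmetry. arXiv:2611.06368.
\bibitem[Kalnina and Xiu(2017)]{KX17} Kalnina, I., Xiu, D., 2017. Nonparametric estimation of the leverage effect: a trade-off between robustness and efficiency. J. Amer. Statist. Assoc. 112, 384--396.
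\bibitem[Koning(2023)]{Ko23} Koning, N.W., 2023. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.
\bibitem[Lehmann and Romano(2005)]{LR05} Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses, 3rd ed. Springer.
\bibitem[Li(1999)]{Li99} Li, J.Q., 1999. Estimation of Mixture Models. Ph.D. thesis, Yale University.
\bibitem[Luger(2003)]{Lu03} Luger, R., 2003. Exact non-parametric tests for a random walk with unknown drift under conditional heteroscedasticity. J. Econometrics 115, 259--276.
\bibitem[Ocone(1993)]{Oc93} Ocone, D.L., 1993. A symmetry characterization of conditionally independent increment martingales. In: Barcelona Seminar on Stochastic Analysis, Progr. Probab. 32, Birkh\"auser, 147--167.
\bibitem[Raghavachari(1970)]{Ra70} Raghavachari, M., 1970. On a theorem of Bahadur on the rate of convergence of test statistics. Ann. Math. Statist. 41, 1695--1699.
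\bibitem[Ram and Ramdas(2026a)]{RR26a} Ram, A., Ramdas, A., 2026a. Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.
\bibitem[Ram and Ramdas(2026b)]{RR26b} Ram, A., Ramdas, A., 2026b. The optimal betting wealth growth rate. arXiv:2604.25280.
\bibitem[Revuz and Yor(1999)]{RY99} Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, 3rd ed. Springer.
\bibitem[Ryabko(2022)]{Ry22} Ryabko, B., 2022. Asymptotically most powerful tests for random number generators. J. Statist. Plann. Inference 217, 1--7.
\bibitem[Ryabko and Astola(2006)]{RA06} Ryabko, B., Astola, J., 2006. Universal codes as a basis for time series testing. Stat. Methodol. 3, 375--397.
\bibitem[Shevtsova(2010)]{Sh10} Shevtsova, I.G., 2010. An improvement of convergence rate estimates in the Lyapunov theorem. Dokl. Math. 82, 862--864.
\bibitem[Wang and Mykland(2014)]{WM14} Wang, C.D., Mykland, P.A., 2014. The estimation of leverage effect with high-frequency data. J. Amer. Statist. Assoc. 109, 197--215.
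\bibitem[Zhang et~al.(2005)]{ZMA05} Zhang, L., Mykland, P.A., A\"it-Sahalia, Y., 2005. A tale of two time scales: determining integrated volatility with noisy high-frequency data. J. Amer. Statist. Assoc. 100, 1394--1411.
\end{thebibliography}}

\appendix
\section{Appendix}

We use three standard properties of relative entropy on Polish spaces \citep{Gr11}: the chain rule; its monotone convergence along increasing $\sigma$-fields to its value on the $\sigma$-field they generate; and the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
D(Q\|P)=\sup_G\Bigl\{\int\log G\,dQ-\log\int G\,dP\Bigr\},
\end{equation}
where $G$ ranges over positive measurable functions bounded above and away from zero. The letter $C$ denotes constants that may change from line to line.

\subsection{Proofs for Section~\ref{sec:contribution}: infill limits}

In this subsection the limit $n\to\infty$ involves finitely many windows. Replacing $\sigma$ by $\sigma\wedge N$ changes nothing on the event that $\sigma\le N$ throughout these windows, and this event has probability tending to one as $N\to\infty$. When proving convergence in probability we may therefore assume that $\sigma$ is bounded above. Write $\Delta M_j=M_{j/n}-M_{(j-1)/n}$. These are martingale differences with conditional second moments at most $C/n$. The Burkholder--Davis--Gundy (BDG) inequality gives $\E[\Delta M_j^4]\le C/n^2$, and hence $\E[y_j^4]\le C/n^2$.

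\begin{proof}[Proof of Lemma~\ref{lem:infill}]
For $j\in C_l$ put $f^n_j=f(j/n)-\iota|C_l|^{-1}\sum_{i\in C_l}f(i/n)$. Then
\begin{equation}\label{eq:al}
a_l(f)=\sum_{j\in C_l}f^n_j\,\Delta M_j .
\end{equation}
The number of $j\in C_l$ with $j\le nu$ is within $1$ of $nu/b$. The average of $f$ over a comb is therefore $\int_0^1f+O(b/n)$, uniformly in $l$, and
\[
\max_j|f^n_j-f^\circ(j/n)|\le Cb/n\longrightarrow0 .
\]

\emph{(i) The sum.} By orthogonality, $\sum_la_l(f)-\sum_jf^\circ(j/n)\Delta M_j$ has second moment at most $C(b/n)^2$. The second sum tends to $Y(f)$ by continuity of $M$.

\emph{(ii) The sum of squares.} We have
\[
\|a(f)\|^2=\sum_j(f^n_j)^2\Delta M_j^2+2\sum_jf^n_j\,\Delta M_j\,S_j,\qquad
S_j=\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ b)}f^n_i\,\Delta M_i .
\]
The first term tends in probability to $\int(f^\circ)^2d\Lam$, by convergence of realized variance on each interval where $f$ is constant. The second is a sum of martingale differences. Since $\E[S_j^2]\le C/b$, its second moment is at most $C/b\to0$.

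\emph{(iii) The maximum.} By \eqref{eq:al}, $a_l(f)$ is a stochastic integral with quadratic variation at most $C/b$. The BDG inequality gives $\E\sum_la_l(f)^4\le C/b\to0$.

\emph{(iv) Realized variance.} On $C_l$ the difference $\Delta M_j-y_j$ is $\iota$ times the comb average of the increments. Hence $\E\sum_j(y_j-\Delta M_j)^2\le Cb/n$. By Cauchy--Schwarz, $\E\sum_j|y_j^2-\Delta M_j^2|\le C\sqrt{b/n}\to0$, and so $\widehat\Lam_u\plim\Lam_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{(i)} Write $U(u)=a(\one_{(0,u]})\in\RR^b$. Interchanging the sums in the definition of $A_l$ gives
\[
A=\sum_{i=1}^ny_i^2\bigl\{U((i-1)/n)+U(i/n)\bigr\}.
\]
We compare $A$ with
\[
A^{[q]}=2\sum_{i=1}^ny_i^2\,U\bigl(\lceil qi/n\rceil/q\bigr)
=2\sum_{s=1}^q\bigl(\widehat\Lam_{s/q}-\widehat\Lam_{(s-1)/q}\bigr)U(s/q).
\]
The map $(f(j/n))_j\mapsto(f^n_j)_j$ is an orthogonal projection. So \eqref{eq:al} yields, with $C$ independent of $f$,
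\[
\E\|a(f)\|^2=\E\Bigl(\sum_la_l(f)\Bigr)^2\le\frac Cn\sum_jf(j/n)^2 .
\]
Each difference of values of $U$ in $A^{[q]}-A$ equals $a(f)$ for an indicator $f$ covering at most $n/q+1$ grid points. Cauchy--Schwarz and $\E[y_i^4]\le C/n^2$ now give
\begin{equation}\label{eq:Aq}
\E\|A-A^{[q]}\|+\E\Bigl|\sum_l\bigl(A_l-A^{[q]}_l\bigr)\Bigr|\le C\,(1/q+1/n)^{1/2}.
\end{equation}
For fixed $q$, Lemma~\ref{lem:infill} and polarization show that $\max_l|A^{[q]}_l|\plim0$ and
\[
\sum_lA^{[q]}_l\plim2\sum_s\bigl(\Lam_{s/q}-\Lam_{(s-1)/q}\bigr)Y_{s/q},\qquad
\|A^{[q]}\|^2\plim\int_0^1(h_q^\circ)^2d\Lam ,
\]
where $h_q=2\sum_s(\Lam_{s/q}-\Lam_{(s-1)/q})\one_{(0,s/q]}$. As $q\to\infty$, the first limit tends to $L$. Also $h_q(u)\to2(\Lam_1-\Lam_u)$ uniformly on $(0,1]$, and $\int_0^1(\Lam_1-\Lam_u)\,du=c$, so the second limit tends to $V$. Together with \eqref{eq:Aq} this proves
\[
\sum_lA_l\plim L,\qquad\|A\|^2\plim V,\qquad\max_l|A_l|\plim0 .
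\]
Since $V>0$ and $\kappa_n\le1$, part (i) follows.

\emph{(ii)} By Lemma~\ref{lem:sym}, $p^Z_{K,n}$ is a randomization $p$-value for a finite group that preserves the law of the data. It is therefore valid \citep[Section~15.2]{LR05}.

The variable $A_1$ is a polynomial in the increments $\Delta M_j$. It equals $2$ when $\Delta M_1=1$, $\Delta M_{1+b}=-1$ and the others vanish, so it is not the zero polynomial. Under $H_0(K)$ the increments have a density. Hence all $\|A^{(k)}\|$ are a.s.\ positive, and
\[
Z^*_{K,n}=\sum_{k,l}\epsilon_{kl}\,c_{kl},\qquad c_{kl}=\frac{A^{(k)}_l}{\sqrt K\,\|A^{(k)}\|},\qquad
\sum_{k,l}c_{kl}^2=1,\qquad\sum_{k,l}|c_{kl}|^3\le K^{-3/2}\sum_k\kappa^{(k)}_n .
\]
Under $\Prob^*$ this sum has mean zero and variance one. The Berry--Esseen inequality for independent summands, whose constant is below $1$ \citep{Sh10}, bounds its Kolmogorov distance from $\Phi$ by $\sum|c_{kl}|^3$. By Lemma~\ref{lem:sym}, $\Prob(Z_{K,n}\le z)=\E[\Prob^*(Z^*_{K,n}\le z)]$. Taking expectations gives the claims.

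\emph{(iii)} Fix $\varepsilon>0$. For $K\ge\varepsilon^{-2}$ the bound in (ii) is at most $\varepsilon$. For the finitely many smaller $K$, it is at most $\varepsilon$ for all large $n$, by (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Lemma~\ref{lem:infill} gives $\widehat z_k\plim z_k$, which proves the first claim. For the second, by linearity we may replace $g$ with a single function $e^{\mathrm i\langle\theta,\cdot\rangle}$. At the flipped data its exponent is $\mathrm i\widehat\zeta+\mathrm i\sum_{k,l}\epsilon_{kl}a^{(k)}_l(f_k)$. Here the $f_k$ are fixed step functions, and $\widehat\zeta$ is a linear combination of values of the $\widehat\Lam^{(k)}$, which do not depend on the signs. The sign average is thus
\begin{equation}\label{eq:cos}
e^{\mathrm i\widehat\zeta}\prod_{k=1}^m\prod_{l=1}^b\cos a^{(k)}_l(f_k).
\end{equation}
Since $|\cos t-e^{-t^2/2}|\le Ct^4$ and both functions are bounded by one in absolute value,
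\[
\Bigl|\prod_l\cos a_l(f)-e^{-\|a(f)\|^2/2}\Bigr|\le C\,\|a(f)\|^2\max_la_l(f)^2\plim0 .
\]
By Lemma~\ref{lem:infill}, \eqref{eq:cos} converges in probability to $e^{\mathrm i\zeta}\prod_k\exp\{-\frac12\int(f_k^\circ)^2d\Lam^{(k)}\}$, where $\zeta$ is the limit of $\widehat\zeta$. This is the required integral against $\bigotimes_k\gamma_{\Lam^{(k)}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the level.} For factors of either kind, the inequality of arithmetic and geometric means gives
\[
E\le\frac1m\sum_{s=0}^{m-1}\ \prod_{0\le k\le K-m,\ k\equiv s\ (\mathrm{mod}\ m)}e_k .
\]
Within each product the factors use disjoint sets of windows. For sign factors, the denominators in \eqref{eq:eS} are invariant under sign changes. Each product thus has sign average one, and expectation one by Lemma~\ref{lem:sym}. The Gaussian factors in a product are independent given $\G_K$, with conditional means at most one. Since $\sum_i1/\{i(i+1)\}=1$, we obtain $\E[\mathcal E_{K,n}]\le1$. Theorem~\ref{thm:clt}(ii) and Markov's inequality give
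\[
\Prob(p_{K,n}\le\alpha)\le(1-\eta/K)\alpha+\eta\alpha/K=\alpha .
\]

\emph{Step 2: a formula for $I$.} From now on Assumption~\ref{ass:erg} holds. Extend $(\xi_k)$ to a two-sided stationary sequence, which is again ergodic. Let $\nu$ be the joint law of $(\Lam^{(i)})_{i\in\mathbb Z}$ and $(Y^{(i)})_{i\le0}$. Let $\nu'$ have the same marginal as $\nu$ on all coordinates other than $Y^{(0)}$, and let its conditional law of $Y^{(0)}$ given those coordinates be $\gamma_{\Lam^{(0)}}$.

For $s,t\ge0$, let $J_{s,t}$ be the relative entropy of $\nu$ with respect to $\nu'$ on the coordinates $\Lam^{(-s)},\dots,\Lam^{(t)}$ and $Y^{(-s)},\dots,Y^{(0)}$. It is nondecreasing in $s$ and $t$, and tends to $J=D(\nu\|\nu')$ as both tend to infinity. The chain rule and stationarity give
\[
I_m=\sum_{k=1}^m\E\,D\Bigl(\mathrm{Law}\bigl(Y^{(k)}\mid\Lam^{(1)},\dots,\Lam^{(m)},Y^{(1)},\dots,Y^{(k-1)}\bigr)\,\Big\|\,\gamma_{\Lam^{(k)}}\Bigr)
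=\sum_{k=1}^mJ_{k-1,m-k}.
\]
Hence $(m-2s)J_{s,s}\le I_m\le mJ$ for $m>2s$. It follows that $I=\lim_mI_m/m=J$.

\emph{Step 3: the upper bound.} We may assume $I<\infty$. We use densities conditioned on an infinite past, as in \citet{AC88}. Let $\ell_0$ be $d\nu/d\nu'$ evaluated at the sequence, and let $\ell_k$ be its shift by $k$. Then $\ell_k$ is the conditional density of $Y^{(k)}$ with respect to $\gamma_{\Lam^{(k)}}$, given all $\Lam^{(i)}$ and all $Y^{(i)}$ with $i<k$. The variable $\log\ell_0$ is integrable with mean $I$. By Birkhoff's theorem, $\mathcal L_K=\ell_1\cdots\ell_K$ satisfies $K^{-1}\log\mathcal L_K\to I$ a.s.

Integrating out $Y^{(K)},\dots,Y^{(1)}$ in this order shows that, for measurable $F\ge0$,
\[
\E\bigl[F(\xi_1,\dots,\xi_K)/\mathcal L_K\bigr]\le\int F\,dP_K .
\]
Take for $F$ the conditional probability of $\{p_K\le e^{-K(I+2\varepsilon)}\}$ given the record. Validity under $P_K$ yields
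\begin{equation}\label{eq:converse}
\Prob\bigl(p_K\le e^{-K(I+2\varepsilon)},\ \mathcal L_K\le e^{K(I+\varepsilon)}\bigr)\le e^{-K\varepsilon}.
\end{equation}
The Borel--Cantelli lemma proves (ii). By Step~1, $p_{K,n}$ is valid under $P_K$, so \eqref{eq:converse} also gives
\begin{equation}\label{eq:upper}
\sup_n\Prob\bigl(-K^{-1}\log p_{K,n}\ge I+2\varepsilon\bigr)\le e^{-K\varepsilon}+\Prob\bigl(\mathcal L_K>e^{K(I+\varepsilon)}\bigr)\longrightarrow0 .
\end{equation}

\emph{Step 4: a nearly optimal probe.} Now allow $I=\infty$, and fix a real number $I'<I$. By \eqref{eq:I} and \eqref{eq:DV} there are $m$, a rational $g_0>0$, and a bounded measurable $G\ge g_0$ such that
\begin{equation}\label{eq:G}
\int\log G\,dQ_m-\log\int G\,dP_m>mI' .
\end{equation}
Consider the real trigonometric polynomials with rational frequencies in the values of the $2m$ paths at finitely many rational times in $(0,1]$. They form a dense subspace of $L^2(Q_m+P_m)$. Indeed, if $\varphi$ is orthogonal to them, every marginal of the signed measure $\varphi\,d(Q_m+P_m)$ at such times has a Fourier transform that vanishes at rational points, and hence everywhere. These marginals determine the measure, so $\varphi=0$.

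Approximate $\sqrt{G-g_0}$ in $L^2(Q_m+P_m)$ by such polynomials $\psi$ with rational coefficients. Then $g=g_0+\psi^2$ approximates $G$ in $L^1(Q_m+P_m)$. The logarithm is Lipschitz on $[g_0,\infty)$, so \eqref{eq:G} holds for some such $g$ in place of $G$. With $q$ a common denominator of the times used, $(m,q,g)$ is one of the enumerated triples, say the $i$-th. Put $e^\infty_0=g(z_1,\dots,z_m)/\bar g$, and let $e^\infty_k$ be its shift by $k$. Since $\E[\bar g]=\int g\,dP_m$, Jensen's inequality gives
\[
\E[\log e^\infty_0]\ge\int\log g\,dQ_m-\log\int g\,dP_m>mI' .
\]

\emph{Step 5: attainment.} Both $|\log e_k|$ and $|\log e_k^\infty|$ are bounded by $\log(\sup g/g_0)$. By Lemma~\ref{lem:oracle} and bounded convergence,
\[
\varepsilon_n=\E\,|\log e_0-\log e^\infty_0|\longrightarrow0 .
\]
By stationarity the same error applies to every $k$. Hence, for all $K$,
\[
\E\,\Bigl|\frac1K\log E^{\rm S}_i-\frac1{mK}\sum_{k=0}^{K-m}\log e^\infty_k\Bigr|\le\varepsilon_n .
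\]
Birkhoff's theorem now gives $K^{-1}\log E^{\rm S}_i\plim m^{-1}\E[\log e^\infty_0]>I'$ as $\min(K,n)\to\infty$. For $K\ge i$, the definition \eqref{eq:p} implies
\begin{equation}\label{eq:lower}
-\log p_{K,n}\ge\log\max\{E^{\rm S}_i,E^{\rm G}_i\}-\log\{2i(i+1)K/\eta\}.
\end{equation}
So $\Prob(-K^{-1}\log p_{K,n}>I')\to1$. Together with \eqref{eq:upper}, this proves \eqref{eq:main}.

Finally, if $I>0$, take $I'=0$. For each large fixed $n$ we have $\E[\log e_0]>0$. Birkhoff's theorem applied to $(\log e_k)$ and \eqref{eq:lower} give $p_{K,n}\to0$ a.s.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Throughout, $n$ is fixed and Assumptions~\ref{ass:model}--\ref{ass:bdd} hold. Write $\mathbf x=(x_1,\dots,x_m)$. Inside expectations, functions on $\RR^{m(n-\iota)}$ are evaluated at $\mathbf x$. The vector $\mathbf x$ has finite second moments, so every $\log w_v$ is integrable. Let $w_\one$ denote $w_v$ with all variances equal to one.

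\begin{lemma}[An envelope for the null densities]\label{lem:env}
There are an open set $\mathcal O\subset\RR^{n-\iota}$ and a continuous $\bar w:\mathcal O\to(0,\infty)$ such that $x_1\in\mathcal O$ a.s., $\E|\log\bar w(x_1)|<\infty$, and $w\le\bar w^{\otimes m}$ on $\mathcal O^m$ for all $m$ and all $w\in\mathcal W_m$.
\end{lemma}

\begin{proof}
Let $\omega=\min_j|r_j|$ if $\iota=0$, and $\omega=\min_{i\ne j}|r_i-r_j|$ if $\iota=1$. In both cases $\omega$ is a continuous function of the drift-free vector $x$, and $\omega\le\|x\|$. Put $\mathcal O=\{\omega>0\}$ and $\bar w=n(2/\omega)^{n-\iota}$. It suffices to bound $w_v$ for one window.

The $\mathcal N(0,s)$ density satisfies $\phi_s(t)\le1/|t|$ for all $s>0$. This gives the bound for $\iota=0$. For $\iota=1$,
\[
w_v(x)=\int_\RR\prod_{j=1}^n\phi_{v_j}(r_j+t)\,dt .
\]
Split the integral according to the index $j$ that minimizes $|r_j+t|$. On that region the other $n-1$ factors are at most $2/\omega$ each, and the $j$-th factor integrates to at most one. Hence $w_v\le\bar w$.

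It remains to prove $\Prob(\omega\le\varepsilon)\le C\varepsilon^{2\beta}$ for some $\beta>0$. We use a standard barrier argument. Each of the variables $\Delta M_j$ and $\Delta M_j-\Delta M_i$ with $i<j$ is the terminal value of a process $N_t=N_0+M_{(j-1)/n+t}-M_{(j-1)/n}$, $t\le1/n$, where $N_0$ is $\F_{(j-1)/n}$-measurable. Put
\[
\beta=\frac{\underline\sigma^2}{2\overline\sigma^2},\qquad s_t=\frac1n-t+\varepsilon^2,\qquad
\Psi_t=s_t^{-\beta}\exp\Bigl(-\frac{N_t^2}{2\overline\sigma^2s_t}\Bigr).
\]
By It\^o's formula, with $\sigma$ evaluated at time $(j-1)/n+t$, the drift of $\Psi$ is
\[
\Psi_t\Bigl\{\frac1{s_t}\Bigl(\beta-\frac{\sigma^2}{2\overline\sigma^2}\Bigr)
+\frac{N_t^2}{2\overline\sigma^2s_t^2}\Bigl(\frac{\sigma^2}{\overline\sigma^2}-1\Bigr)\Bigr\}\le0 .
\]
So $\Psi$ is a bounded supermartingale, and
\[
\varepsilon^{-2\beta}e^{-1/(2\overline\sigma^2)}\,\Prob(|N_{1/n}|\le\varepsilon)\le\E[\Psi_{1/n}]\le n^\beta .
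\]
A union bound completes the proof.
\end{proof}

Let $\pi_m$ be the Lebesgue density of the absolutely continuous part of the law of $\mathbf x$. Set $\pi_m=\infty$ on a Lebesgue null set carrying the singular part. Since $\E[w_\one/\pi_m]\le1$, the expectation $\E[\log\pi_m]$ is well defined and at least $\E[\log w_\one]$. We have
\begin{equation}\label{eq:Dmn}
D_{m,n}=\E[\log\pi_m]-\vartheta_m,\qquad\vartheta_m=\sup_{w\in\mathcal W_m}\E[\log w].
\end{equation}
By Lemma~\ref{lem:env}, $\vartheta_m$ is finite and at most $m\,\E[\log\bar w(x_1)]$.

\begin{lemma}[Probes reach the distance to the null]\label{lem:dual}
For every $m$,
\[
\sup_g\Bigl\{\E[\log g]-\log\sup_v\int g\,w_v\Bigr\}\ge D_{m,n},
\]
where $g$ ranges over the probes on $\RR^{m(n-\iota)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an optimal measurable function.} This step is the reverse information projection argument of \citet{Li99}; see also \citet{GHK24}. Choose $w^{(i)}\in\mathcal W_m$ with $\E[\log w^{(i)}]\to\vartheta_m$. The ratios $w^{(i)}/\bar w^{\otimes m}$ lie in $[0,1]$. By weak compactness in $L^2$ and Mazur's lemma, we may replace the sequence by convex combinations of its tails that converge a.s.\ at $\mathbf x$ to a limit $w_*$. By concavity the new sequence still maximizes. Fatou's lemma, with the integrable upper bound $\log\bar w^{\otimes m}$, gives $\E[\log w_*]\ge\vartheta_m$. Fatou's lemma, with the integrable lower bound $\log(\varepsilon w_v)$, gives
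\[
\E\bigl[\log\{(1-\varepsilon)w_*+\varepsilon w_v\}\bigr]\le\vartheta_m,\qquad0<\varepsilon\le\tfrac12 .
\]
It follows that $\E[\log w_*]=\vartheta_m$ and $\E[\varepsilon^{-1}\log\{1+\varepsilon(w_v/w_*-1)\}]\le0$. The last integrand is at least $-2$, so letting $\varepsilon\downarrow0$ yields $\E[w_v/w_*]\le1$. Put $h=\pi_m/w_*$ where $w_*$ is defined and positive, and $h=0$ elsewhere. Then
\[
\sup_v\int h\,w_v\le1,\qquad\E[\log h]=D_{m,n}.
\]

\emph{Step 2: approximation.} Fix a rational $g_0>0$ and a real number $D'<D_{m,n}$. We modify $h$ four times, each time retaining the strict inequalities
\begin{equation}\label{eq:two}
\E[\log(g_0+h)]>D',\qquad\sup_v\int h\,w_v<1+g_0 .
\end{equation}
First, by monotone convergence, we may truncate $h$ so that it is bounded and vanishes outside a compact subset of $\mathcal O^m$.

Second, fix a compact neighborhood of that subset inside $\mathcal O^m$. The densities $w_v$ are uniformly bounded there. Approximate $h$ by nonnegative continuous functions supported in this neighborhood, in $L^1$ of the sum of Lebesgue measure and the law of $\mathbf x$. We may thus take $h$ continuous, with support in a cube $[-\rho,\rho]^{m(n-\iota)}$.

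Third, replace $h$ by its periodic extension with period $T=2\pi N$ in each coordinate, where $N$ is an integer and $T>2\rho$. This only increases $h$. The added part vanishes unless some coordinate lies within $\rho$ of a nonzero multiple of $T$. A centered normal density decreases on $[0,\infty)$. For $i\ge1$, its mass on $[iT-\rho,iT+\rho]$ is therefore at most $2\rho/(T-\rho)$ times its mass on $[(i-1)T,iT-\rho]$, and symmetrically on the negative axis. So $\int h\,w_v$ increases by at most $2mn\rho\,(\sup h)/(T-\rho)$, uniformly in $v$. For large $N$, \eqref{eq:two} persists.

Fourth, approximate the continuous periodic function $\sqrt h$ uniformly by a trigonometric polynomial $\psi$ with rational coefficients and frequencies in $N^{-1}\mathbb Z^{m(n-\iota)}$. Then \eqref{eq:two} holds for $\psi^2$.

The probe $g=g_0+\psi^2$ satisfies $\E[\log g]-\log\sup_v\int g\,w_v>D'-\log(1+2g_0)$. Let $g_0\downarrow0$ and $D'\uparrow D_{m,n}$.
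\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{(i) Lower bound.} For the $i$-th pair $(m,g)$, Birkhoff's theorem gives
\[
\frac1K\log E^{\rm G}_i\longrightarrow\frac1m\Bigl\{\E[\log g]-\log\sup_v\int g\,w_v\Bigr\}\qquad\text{a.s.}
\]
By \eqref{eq:lower} and Lemma~\ref{lem:dual}, $\liminf_K-K^{-1}\log p_{K,n}\ge I(n)$ a.s.

\emph{(ii) Upper bound.} Assume $I(n)<\infty$. Then every $(x_1,\dots,x_m)$ is absolutely continuous, and $m^{-1}\E[\log\pi_m]$ is bounded, by \eqref{eq:Dmn}. We use the following case of Theorem~1 of \citet{Ba85}. If the finite-dimensional laws of a stationary ergodic sequence have densities $\varrho_K$ with respect to an i.i.d.\ probability law, then $K^{-1}\log\varrho_K$, evaluated at the sequence, converges a.s.\ to $\lim_KK^{-1}\E[\log\varrho_K]$. Apply this with the reference law $w_\one$, and apply Birkhoff's theorem to $\log w_\one(x_k)$. We obtain
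\[
\frac1K\log\pi_K(x_1,\dots,x_K)\longrightarrow\chi:=\lim_m\frac1m\E[\log\pi_m]\in\RR\qquad\text{a.s.}
\]
Fix $\varepsilon>0$. By \eqref{eq:Dmn} there are $m$ and $w\in\mathcal W_m$ with $m^{-1}\E[\log w]>\chi-I(n)-\varepsilon$. For $s=0,\dots,m-1$, form a density $F_{K,s}\in\mathcal W_K$ as follows. Multiply the factors $w(x_{k+1},\dots,x_{k+m})$ over $0\le k\le K-m$ with $k\equiv s\pmod m$, and include a factor $w_\one(x_k)$ for each window not yet covered. Uncovered windows are among the first $m$ or the last $m$. By integrability and stationarity they contribute $o(K)$ to the logarithm, a.s. The average $F_K=m^{-1}\sum_sF_{K,s}$ lies in $\mathcal W_K$, and by concavity
\[
\frac1K\log F_K(x_1,\dots,x_K)\ge\frac1{mK}\sum_{k=0}^{K-m}\log w(x_{k+1},\dots,x_{k+m})+o(1)\longrightarrow\frac1m\E[\log w]\qquad\text{a.s.}
\]
Hence, a.s., $\pi_K/F_K\le e^{K(I(n)+\varepsilon)}$ at the data for all large $K$. A $p$-value that is valid under every $w_v$ is valid under $F_K$, so
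\[
\Prob\bigl(p_K\le e^{-K(I(n)+2\varepsilon)},\ \pi_K/F_K\le e^{K(I(n)+\varepsilon)}\bigr)\le e^{-K\varepsilon}.
\]
The Borel--Cantelli lemma gives the upper bound. It applies to $p_{K,n}$ by Theorem~\ref{thm:main}(i).

\emph{(iii) The limit in $n$.} Fix a metric for the topology of $[0,\infty]$. By (i) and (ii) we can choose $K_n\ge n$ such that $-K_n^{-1}\log p_{K_n,n}$ is within $1/n$ of $I(n)$ with probability at least $1/2$. By \eqref{eq:main} the same variables converge in probability to $I$. Hence $I(n)\to I$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:drift} and~\ref{sec:bench}}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
If $H_0(1)$ holds, then $Q_1=P_1$ by Lemma~\ref{lem:null}. Conversely, suppose $Q_1=P_1$. Fix $t<1$ and a step function $f_0$ that vanishes on $(t,1]$. We use the rest of the window to cancel its mean:
\[
f=f_0-\frac{\int_0^tf_0(u)\,du}{1-t}\,\one_{(t,1]},\qquad N_u=\int_0^uf\,dM,\qquad [N]_u=\int_0^uf^2\,d\Lam .
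\]
Then $f^\circ=f$ and $N_1=Y(f)$. Since $Q_1=P_1$, the law of $N_1$ given $\G_1$ is $\mathcal N(0,[N]_1)$.

Define the space--time Hermite polynomials by $e^{\theta z-\theta^2s/2}=\sum_{j\ge0}\theta^j\mathsf H_j(z,s)/j!$. Each $\mathsf H_j(N_u,[N]_u)$ is a local martingale \citep[Proposition~IV.3.8]{RY99}. On $[0,1]$ it is dominated by $C(\sup_u|N_u|^j+[N]_1^{j/2})$, which is integrable by the BDG inequality and the moment condition. It is thus a martingale. The $\sigma$-field $\G_t$ is contained in both $\F_t$ and $\G_1$, so for $j\ge1$
\[
\E\bigl[\mathsf H_j(N_t,[N]_t)\mid\G_t\bigr]=\E\bigl[\mathsf H_j(N_1,[N]_1)\mid\G_t\bigr]=0 .
\]
Now $[N]_t$ is $\G_t$-measurable and $\mathsf H_j(\cdot,s)$ is monic of degree $j$. By induction, the conditional moments of $N_t=\int_0^tf_0\,dM$ given $\G_t$ are those of $\mathcal N(0,\int_0^tf_0^2\,d\Lam)$. A normal law is determined by its moments.

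Apply this to the countably many $f_0$ with rational coefficients and break points. The Cram\'er--Wold device and continuity of $M$ give the conditional Gaussian law in Lemma~\ref{lem:null}. Hence $H_0(t)$ holds for all $t<1$. The $\sigma$-fields in $H_0(t)$ increase with $t$ and generate those in $H_0(1)$, so $H_0(1)$ holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lev}]
With $t_j=jt/N$, put
\[
S_N=\sum_{j=1}^N(\sigma^2_{t_j}-\sigma^2_{t_{j-1}})(Y_{t_j}-Y_{t_{j-1}}).
\]
This is a measurable function of $\xi_1$. Replacing $Y$ by $M$ changes it by $\iota(t/N)M_1(\sigma_t^2-\sigma_0^2)$, which tends to zero. So $S_N\plim[\sigma^2,M]_t$ under $Q_1$. In the model defining $P_1$, the sum with $M$ is centered Gaussian given $\sigma$, with variance at most
\[
\max_j(\Lam_{t_j}-\Lam_{t_{j-1}})\sum_j(\sigma^2_{t_j}-\sigma^2_{t_{j-1}})^2\plim0 .
\]
So $S_N\plim0$ under $P_1$. If $Q_1\ll P_1$, the same would hold under $Q_1$, contrary to the assumption. Hence $I_1=\infty$.
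\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
The perturbation $(s_k,-2s_k,s_k)$ on three adjacent intervals of equal length integrates to zero against $1$ and against $u$. Hence $\Lam^{(k)}_1=1$ and $c^{(k)}=1/2$ in every window. By the Dambis--Dubins--Schwarz theorem \citep[Theorem~V.1.6]{RY99}, $M_t=B_{\Lam_t}$ for a Brownian motion $B$. Since $\Lam_k=k$, a change of variable in \eqref{eq:LV} gives
\[
L^{(k)}=2\int_0^1(B_{k-1+u}-B_{k-1})\,du-\iota(B_k-B_{k-1}),\qquad
V^{(k)}=4\int_0^1(1-u-\iota/2)^2du .
\]
These are the same functionals of a Brownian motion as under $\sigma\equiv1$. The process $F(\sigma)$ has finite variation on bounded intervals and $X$ is continuous, so $[F(\sigma),X]\equiv0$.

The path $\Lam^{(k)}$ determines $s_k$ and is determined by it. Under $P_m$ the $s_k$ are independent of the driving Brownian motion. The law $Q_m$ is obtained by conditioning on the event that $4s_k=\operatorname{sign}(2Y^{(k)}_{1/8}-Y^{(k)}_{1/4})$ for all $k\le m$. This event has $P_m$-probability $2^{-m}$. Therefore $I_m=m\log2$ and $I=\log2$.
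\end{proof}

\end{document}
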